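# The Number of Quadratic Pieces in the Worst Case of Multivariate Linear Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the functions on which linear extrapolation in $\mathbb R^n$ makes its largest error. The sharp error bounds of Cao, Wen and Yuan are attained by quadratics or, in the plane, by functions with two quadratic pieces. We determine how many pieces are needed in general. In the worst case over sample sets and evaluation points, the number is exactly $2^{(n+1)/2}-1$ for odd $n$ and $2^{n/2+1}-2$ for even $n$. There are sample sets requiring this many that approach a regular simplex as $n$ grows. On a second, badly scaled family of sample sets, functions with $m\ge2$ pieces reach only an $O((\log m)/n)$ fraction of the sharp bound. Exponentially many pieces are therefore needed to guarantee any fixed fraction of it. Throughout, the sample set is affinely independent, and functions are defined on all of $\mathbb R^n$ with a gradient that is Lipschitz in the Euclidean norm.

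## 1 Introduction

The linear models of derivative-free optimization are often evaluated outside the simplex on which they were fitted, so their accuracy is a question of extrapolation. Let $\Theta=\{x_1,\dots,x_{n+1}\}\subset\mathbb R^n$ be affinely independent, let $x_0\in\mathbb R^n$, and let $\hat f$ be the affine function that agrees with $f$ on $\Theta$. We call $(\Theta,x_0)$ a *configuration*. For $\nu>0$, write $C^{1,1}_\nu(\mathbb R^n)$ for the differentiable functions satisfying

$$\|Df(u)-Df(v)\|\le\nu\|u-v\|\qquad\text{for all }u,v\in\mathbb R^n \tag{1}$$

in the Euclidean norm. The sharp error bound is

$$z(\Theta,x_0)=\max\{|\hat f(x_0)-f(x_0)|:\ f\in C^{1,1}_\nu(\mathbb R^n)\},$$

and we call a maximizer a *worst function*.

Each sharp formula of Cao, Wen and Yuan [4] comes with a simple worst function. It is either a quadratic or, in the plane, two quadratics joined along a line. They leave a general formula open. A natural way to continue their approach is to admit a few more pieces as the dimension grows. We show how far this can go.

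Call $f$ *piecewise quadratic with at most $m$ pieces* if it is continuously differentiable on $\mathbb R^n$ and there are polynomials $Q_1,\dots,Q_m$ of degree at most two with $f(u)\in\{Q_1(u),\dots,Q_m(u)\}$ for every $u$. No condition is placed on the shapes of the regions, and a polynomial used on several regions counts once. For $0<\theta\le1$, let $N_\theta(n)$ be the least $m$ such that every configuration in $\mathbb R^n$ admits an $f\in C^{1,1}_\nu(\mathbb R^n)$ with at most $m$ pieces and with error at least $\theta z(\Theta,x_0)$.

We prove the following.

1. The number of pieces needed to attain the sharp bound is
$$N_1(n)=\begin{cases}2^{(n+1)/2}-1,&n\text{ odd},\\ 2^{n/2+1}-2,&n\text{ even}.\end{cases} \tag{2}$$
The sequence begins $1,2,3,6,7,14,15,30$.
2. For $n\ge3$, this many pieces are needed on an open set of configurations. In one of them, each sample point is within $O(1/n)$ of the corresponding vertex of a regular simplex with edge length $\sqrt2$.
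3. Settling for a fixed fraction of the bound does not remove the exponential growth:
$$2^{\theta\lfloor n/2\rfloor/2}\le N_\theta(n)<2^{n/2+1}. \tag{3}$$
4. If a piecewise quadratic function has $m$ pieces, then the region of each piece contains an entire affine subspace of codimension at most $\log_2m$. A refinement of this fact yields (3), and also an exponential lower bound for piecewise quadratic interpolation of $n+2$ values.

Section 2 fixes the notation. Sections 3 and 4 give the upper and lower bounds in (2). Section 5 treats functions with few pieces, and Section 6 applies the result to interpolation. Open questions are collected in Section 7.

### 1.1 Related Work

Waldron [9] showed that a quadratic is a worst function when $x_0\in\operatorname{conv}(\Theta)$. Cao, Wen and Yuan [4] found the worst quadratic for every configuration and a sufficient condition for it to be a worst function. They also found two-piece worst functions in the plane where quadratics fall short. We know of no earlier lower bound on $N_1(n)$ larger than two.

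In one variable, optimal interpolants can be taken to be perfect splines with a number of pieces linear in the number of data [6]. In several variables, Wells [10] constructed piecewise quadratic interpolants of values and gradients, and Herbert-Voss, Hirn and McCollum [5] made his construction algorithmic. Its pieces are indexed by subsets of the data points, so it gives $N_1(n)\le2^{n+2}-1$. Related constructions by conjugation and convex envelopes appear in [7, 2]. Section 3 is based on these ideas.

Up to normalization, $z(\Theta,x_0)$ is a second-order Zolotarev distance between two discrete measures. Bołbotowski and Bouchitté [3] developed a dual of this distance in terms of three-point transport plans. Our example in Section 4 is built from such a plan. The first step of Lemma 4.3 is a special case of their optimality condition, which we prove directly. The count that follows it is a fooling-set argument of the kind used in communication complexity.

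Section 5 uses iterated jumps along flags of a hyperplane arrangement, a device familiar from Varchenko and Gelfand [8]. Lemma 5.4 is an instance of the principle that a top-dimensional cycle in a spherical building is at least as large as an apartment (see [1] for the terminology). We claim no novelty for that principle, and we prove the case we need.

## 2 Notation and Preliminaries

Replacing $f$ by $f/\nu$, we take $\nu=1$. A *quadratic* is a polynomial of degree at most two, and a *flat* is an affine subspace. We write $\operatorname{dir}S$ for the linear space parallel to the affine hull $\operatorname{aff}S$, and $e_t$ for the $t$th coordinate vector. Constants in $O(\cdot)$ are absolute.

Let $\ell_1,\dots,\ell_{n+1}$ be the values at $x_0$ of the Lagrange polynomials of $\Theta$, and put $\ell_0=-1$. These numbers are determined by $\sum_{i=0}^{n+1}\ell_i=0$ and $\sum_{i=0}^{n+1}\ell_ix_i=0$. The error is

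$$\mathcal E(f):=\hat f(x_0)-f(x_0)=\sum_{i=0}^{n+1}\ell_if(x_i).$$

As in [4], put $\mathcal I_+=\{i:\ell_i>0\}$ and $\mathcal I_-=\{i:\ell_i<0\}$. Both sets are nonempty, and $|\mathcal I_+|+|\mathcal I_-|\le n+2$.

Since $\mathcal E$ vanishes on affine functions, we may normalize $f(0)=0$ and $Df(0)=0$. The Arzelà–Ascoli theorem then shows that worst functions exist. Up to sign, they are the maximizers of $\mathcal E$.

For differentiable $f$, condition (1) is equivalent to

$$|f(v)-f(u)-Df(u)\cdot(v-u)|\le\tfrac12\|v-u\|^2\qquad\text{for all }u,v; \tag{4}$$

see [4, Section 2]. Inequality (4) says that both functions $\frac12\|\cdot\|^2\pm f$ are convex. Define

$$\mathcal H=\{h:\mathbb R^n\to\mathbb R:\ h\text{ and }\bar h:=\tfrac12\|\cdot\|^2-h\text{ are convex}\}.$$

Two convex functions with a differentiable sum are themselves differentiable. Hence $h\mapsto 2h-\frac12\|\cdot\|^2$ is a bijection from $\mathcal H$ onto $C^{1,1}_1(\mathbb R^n)$. It preserves the number of pieces, and it matches the maximizers of $\mathcal E$ in the two classes.

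For a piecewise quadratic $f$ and a quadratic $Q$, let the *region* $R(Q)$ be the closure of the interior of $\{f=Q\}$. On $R(Q)$ we have $f=Q$ and $Df=DQ$. The *pieces* of $f$ are the quadratics with nonempty region.

**Lemma 2.1.** *If $f$ is piecewise quadratic, there is a finite arrangement of hyperplanes such that $f$ equals a single piece on each closed chamber.*

*Proof.* Let $Q_1,\dots,Q_m$ be distinct quadratics as in the definition. Outside the nowhere dense set on which two of them agree, continuity forces $f$ to equal one of them locally. So the closed sets $R(Q_\alpha)$ cover $\mathbb R^n$.

For $\alpha\ne\beta$, the nonzero quadratic $Q_\alpha-Q_\beta$ vanishes together with its gradient on $R(Q_\alpha)\cap R(Q_\beta)$. This intersection therefore lies in a hyperplane. Take one such hyperplane for each pair. An open chamber is connected and is covered by its disjoint, relatively closed intersections with the regions. It thus lies in one region. ∎

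In particular, $R(Q)$ is the union of the closed chambers on which $f=Q$. We call the closed faces of the arrangement *cells*, and we use two standard facts about them.

* **(C1)** The affine hull of a $d$-dimensional cell is tiled by $d$-dimensional cells. Each $(d-1)$-dimensional cell in this flat lies in exactly two of them.
* **(C2)** Exactly two cells lie strictly between two nested cells whose dimensions differ by two.

## 3 An Upper Bound on the Number of Pieces

We start from an arbitrary worst function and replace it by one with few pieces. Fix a finite nonempty family of pairs $(a_j,b_j)\in\mathbb R^n\times\mathbb R$. For $(s,t)\in\mathbb R^n\times\mathbb R$ define

$$A_{s,t}(u)=s\cdot u-\tfrac12\|s\|^2-t,\qquad U_j(u)=\tfrac12\|u-a_j\|^2+b_j,\qquad \sigma_j(s,t)=t+b_j-s\cdot a_j.$$

Expanding the square gives

$$U_j(u)-A_{s,t}(u)=\tfrac12\|u-s-a_j\|^2+\sigma_j(s,t). \tag{5}$$

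Let $E=\{(s,t):\sigma_j(s,t)\ge0\text{ for all }j\}$.

**Lemma 3.1.** *For every nonempty closed convex set $C\subseteq E$, the maximum*

$$h_C(u)=\max_{(s,t)\in C}A_{s,t}(u)$$

*is attained for all $u$. Moreover, $h_C\in\mathcal H$ and $h_C\le U_j$ for all $j$.*

*Proof.* For fixed $u$, the right side of (5) is nonnegative on $E$ and has bounded sublevel sets there. This gives attainment and $h_C\le U_j$. The function $h_C$ is a maximum of affine functions, so it is convex. By (5), $U_j-h_C$ is a partial minimum of a jointly convex function, so it is also convex. It differs from $\bar h_C$ by an affine function. ∎

**Lemma 3.2.** *Let $\Phi(u,y)$ be a quadratic that is concave in $y$, and let $Y$ be a flat. There is a quadratic $Q_Y$ such that $Q_Y(u)=\max_{y\in Y}\Phi(u,y)$ whenever this maximum is attained.*

*Proof.* In affine coordinates on $Y$, the maximizers are the solutions of a linear system $My=g(u)$, with $M$ constant and $g$ affine. If the system is solvable, then $y=M^\dagger g(u)$ solves it, where $M^\dagger$ is the pseudoinverse. Substitute this solution into $\Phi$. ∎

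A maximizer of a concave function over a polyhedron also maximizes it over the flat defined by the active constraints. By Lemma 3.2, we can therefore count pieces by counting active sets.

**Theorem 3.3.** *Let $q=\min\{|\mathcal I_+|,|\mathcal I_-|\}$. Some worst function has at most $2^q-1$ pieces. If $|\mathcal I_+|=|\mathcal I_-|\ge2$, some worst function has at most $2^q-2$ pieces.*

*Proof.* The argument applies equally to $-\mathcal E$, so assume $|\mathcal I_-|=q$. Let $h$ maximize $\mathcal E$ over $\mathcal H$. For $i\in\mathcal I_+$, write the tangent plane of $h$ at $x_i$ as $A_{s_i,t_i}$. For $j\in\mathcal I_-$, write $\frac12\|\cdot\|^2$ minus the tangent plane of $\bar h$ at $x_j$ as $U_j$. Then

$$A_{s_i,t_i}\le h\le U_j,\qquad A_{s_i,t_i}(x_i)=h(x_i),\qquad U_j(x_j)=h(x_j).$$

Setting $u=s_i+a_j$ in (5) shows that $(s_i,t_i)\in E$.

Let $C\subseteq E$ be any closed convex set containing all the points $(s_i,t_i)$. Then $h_C(x_i)\ge h(x_i)$ for $i\in\mathcal I_+$ and $h_C(x_j)\le h(x_j)$ for $j\in\mathcal I_-$. Hence $h_C$ also maximizes $\mathcal E$.

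First take $C=E$. At a maximizer in the definition of $h_E$, some constraint is active, since otherwise $t$ could be decreased. There are at most $2^q-1$ active sets, which proves the first statement.

Now let $|\mathcal I_+|=q\ge2$. The $q$ vectors $(\sigma_j(s_i,t_i))_{j\in\mathcal I_-}$ lie in a common affine hyperplane of $\mathbb R^q$. So there are $\lambda\neq0$ and $c\ge0$ with

$$\sum_j\lambda_j\sigma_j(s_i,t_i)=c\qquad\text{for all }i\in\mathcal I_+. \tag{6}$$

*Case 1: $c=0$, or $\lambda_j\le0$ for some $j$.* Take $C=\{(s,t)\in E:\sum_j\lambda_j\sigma_j(s,t)=c\}$. We exhibit two sets that cannot be the set of inactive constraints at a point of $C$.

* If $c>0$ and $\lambda_j\le0$, these are $\emptyset$ and $\{j\}$.
* If $c=0$, choose $j$ with $\lambda_j\ne0$ and any $l\neq j$. The first set is $\{j\}$. The second is $\{l\}$ if $\lambda_l\neq0$, and $\{j,l\}$ otherwise.

Thus $h_C$ has at most $2^q-2$ pieces.

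*Case 2: $c>0$ and all $\lambda_j>0$.* Scale so that $\sum_j\lambda_j=1$, and put

$$\varphi(s)=\sum_j\lambda_j(s\cdot a_j-b_j),\qquad \gamma_j(s)=s\cdot a_j-b_j-\varphi(s),\qquad \gamma=\max_j\gamma_j.$$

Since $\sum_j\lambda_j\gamma_j=0$, the convex function $\gamma$ is nonnegative. The set

$$C=\Big\{(s,t):\ t\ge\varphi(s)+\frac{\gamma(s)^2}{2c}+\frac c2\Big\}$$

is therefore closed and convex. It lies in $E=\{t\ge\varphi+\gamma\}$, because $\gamma^2/(2c)+c/2\ge\gamma$. By (6), $t_i-\varphi(s_i)=c$. Hence $\gamma(s_i)\le c$ and $(s_i,t_i)\in C$. We can write

$$h_C(u)=\max\Big\{s\cdot u-\tfrac12\|s\|^2-\varphi(s)-\frac{\tau^2}{2c}-\frac c2:\ \tau\ge\gamma_j(s)\text{ for all }j\Big\}.$$

At a maximizer, $\tau=\gamma(s)$, so the active set is nonempty. Suppose all constraints are active. Then $\tau=\sum_j\lambda_j\gamma_j(s)=0$. The Lagrange multipliers are nonnegative and sum to $\tau/c$, so they vanish, and the point is an unconstrained maximizer. It then also maximizes over the flat $\{\tau=\gamma_j(s)\}$ for any one $j$. The full active set thus contributes no new quadratic, and at most $2^q-2$ remain. ∎

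If $n=2k-1$, then $q\le k$. If $n=2k$, then either $q\le k$ or $|\mathcal I_+|=|\mathcal I_-|=k+1$. In both cases Theorem 3.3 gives the upper bound in (2).

## 4 Sharpness of the Upper Bound

### 4.1 A Nearly Regular Simplex

Let $n\ge3$ and $k=\lceil n/2\rceil\ge2$. In two orthogonal subspaces of dimension $k-1$, choose vectors $\xi_1,\dots,\xi_k$ and $\eta_1,\dots,\eta_k$ with

$$\xi_i\cdot\xi_j=\eta_i\cdot\eta_j=\delta_{ij}-1/k.$$

These are the vertices of two regular simplices centered at the origin. Let $w$ be a unit vector orthogonal to both subspaces. If $n$ is even, let $w'$ be a unit vector orthogonal to all of these vectors. If $n$ is odd, let $w'=0$.

The *columns* are the indices in $\mathcal C=\{0,1,\dots,k\}$. The *rows* are the indices in $\mathcal R=\{1,\dots,k\}$ for odd $n$ and in $\mathcal R=\mathcal C$ for even $n$. For $1\le i,j\le k$ put

$$(s_i,t_i)=(\xi_i,\,0),\qquad (a_j,b_j)=\Big(\eta_j-\frac{\xi_j}{k},\ \frac1{k^2}\Big).$$

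Also put

$$(s_0,t_0)=\Big(w',\,-\frac1{k^2}\Big),\qquad (a_0,b_0)=\Big(\sqrt{8/k}\;w-\frac{w'}k,\ 0\Big),$$

where $(s_0,t_0)$ is used only for even $n$. Write $\sigma_{ij}=t_i+b_j-s_i\cdot a_j$ for $i\in\mathcal R$ and $j\in\mathcal C$. Substitution gives

$$\sigma_{ij}=0\quad\text{for }i\ne j,\qquad \sigma_{ii}>0. \tag{7}$$

Indeed, $\sigma_{ii}=1/k$ for $i\ge1$, and $\sigma_{00}=1/k-1/k^2$ for even $n$.

Define weights

$$\mu_{ii}=0,\qquad \mu_{i0}=\frac1k\quad(i\neq0),\qquad \mu_{ij}=\frac1{k(k-1)}\quad(j\ne0,\ i\ne j).$$

The bipartite graph that joins row $i$ to column $j$ when $\mu_{ij}>0$ is connected. With $\ell_i^+=\sum_j\mu_{ij}$ and $\ell_j^-=\sum_i\mu_{ij}$, let

$$x_i^+=\frac1{\ell_i^+}\sum_j\mu_{ij}(s_i+a_j),\qquad x_j^-=\frac1{\ell_j^-}\sum_i\mu_{ij}(s_i+a_j). \tag{8}$$

This defines $n+2$ points. The evaluation point is $x_0=x_0^-$, and $\Theta$ consists of the others.

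**Theorem 4.1.** *For $n\ge3$, every piecewise quadratic worst function of this configuration has at least $2^k-1$ pieces if $n$ is odd, and at least $2^{k+1}-2$ pieces if $n$ is even. The same holds for all sufficiently close configurations.*

Together with Theorem 3.3, this proves (2) for $n\ge3$. The lower bound is trivial for $n=1$, and for $n=2$ it follows from Corollary 5.2 below.

### 4.2 Technical Proofs

We first verify the geometry.

**Lemma 4.2.** *The set $\Theta$ is affinely independent, and*

$$\mathcal E(f)=\sum_{i\in\mathcal R}\ell_i^+f(x_i^+)-\sum_{j\in\mathcal C}\ell_j^-f(x_j^-).$$

*Each point of $\Theta$ is within $O(1/n)$ of the corresponding vertex of a regular simplex with edge length $\sqrt2$.*

*Proof.* Suppose $g\cdot x=c$ at all $n+2$ points. Assign the number $g\cdot s_i$ to row $i$ and the number $c-g\cdot a_j$ to column $j$. By (8), each number is a weighted average of the numbers at its neighbors. Since the graph is connected, the maximum principle shows that they are all equal. Thus $g$ is orthogonal to all differences $s_i-s_{i'}$ and $a_j-a_{j'}$. These span $\mathbb R^n$, so $g=0$. Hence the $n+2$ points affinely span $\mathbb R^n$.

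We have $\sum_i\ell_i^+=\sum_j\ell_j^-$, $\sum_i\ell_i^+x_i^+=\sum_j\ell_j^-x_j^-$ and $\ell_0^-=1$. So $x_0$ is an affine combination of the other $n+1$ points. Those points are therefore affinely independent, and the formula for $\mathcal E$ follows.

For $i,j\ge1$, equation (8) gives

$$x_i^+=s_i+\frac{a_0}2-\frac{a_i}{2(k-1)}=\xi_i+\sqrt{2/k}\;w+O(1/k),$$

$$x_j^-=a_j+\frac{w'-\xi_j}{|\mathcal R|-1}=\eta_j+O(1/k).$$

For odd $n$, the points $\xi_i+\sqrt{2/k}\,w$ and $\eta_j$ have all mutual distances equal to $\sqrt2$. For even $n$ we also have $x_0^+=w'$. In that case, put $\beta=\sqrt{1+1/k}$ and compare with

$$\xi_i+\sqrt{\tfrac1k+\tfrac1{k+1}}\;w+\tfrac{\beta}{k+1}\,w',\qquad \eta_j,\qquad \beta w',$$

whose mutual distances are again all $\sqrt2$. ∎

Next we show that the gradient of a worst function is prescribed on many polytopes. Call $I\subseteq\mathcal R$ *admissible* if both $I$ and $\mathcal C\setminus I$ are nonempty. There are $2^k-1$ admissible sets for odd $n$ and $2^{k+1}-2$ for even $n$.

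**Lemma 4.3.** *Let $h$ maximize $\mathcal E$ over $\mathcal H$. After subtracting a linear function from $h$, we have, for every admissible $I$,*

$$Dh(s+a)=s\qquad\text{for all }s\in\operatorname{conv}\{s_i:i\in I\},\quad a\in\operatorname{conv}\{a_j:j\in\mathcal C\setminus I\}. \tag{9}$$

*Proof.* For every $h\in\mathcal H$, Jensen's inequality gives

$$\ell_i^+h(x_i^+)\le\sum_j\mu_{ij}h(s_i+a_j),\qquad \ell_j^-\bar h(x_j^-)\le\sum_i\mu_{ij}\bar h(s_i+a_j). \tag{10}$$

Adding all these inequalities yields a bound whose right side does not depend on $h$:

$$\mathcal E(h)\le\tfrac12\sum_{i,j}\mu_{ij}\|s_i+a_j\|^2-\tfrac12\sum_j\ell_j^-\|x_j^-\|^2.$$

The function $h_E$ of Lemma 3.1, formed from the present pairs $(a_j,b_j)$, attains this bound. Indeed, (7) gives $A_{s_i,t_i}\le h_E\le U_j$, and by (5) all three functions agree at $s_i+a_j$ when $i\neq j$. The nonnegative convex functions $h_E-A_{s_i,t_i}$ and $U_j-h_E$ therefore vanish at the averages $x_i^+$ and $x_j^-$, respectively. So $h_E$ satisfies (10) with equality.

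Every maximizer $h$ must then satisfy (10) with equality. It follows that, for $i\ne j$, the tangent plane of $h$ at $x_i^+$ also touches $h$ at $s_i+a_j$, and likewise for $\bar h$ and $x_j^-$. Hence

$$Dh(s_i+a_j)=Dh(x_i^+),\qquad D\bar h(s_i+a_j)=D\bar h(x_j^-).$$

Adding these gives $Dh(x_i^+)-s_i=a_j-D\bar h(x_j^-)$ for $i\neq j$. By connectedness, all these vectors equal a single vector $g$. Subtracting $g\cdot u$ from $h$, we obtain $Dh(s_i+a_j)=s_i$ for $i\ne j$.

The set on which the gradient of a differentiable convex function takes a given value is convex. Applied to $h$, this gives $Dh(s_i+a)=s_i$ for $i\in I$ and $a$ as in (9). Equivalently, $D\bar h(s_i+a)=a$. Applied to $\bar h$, it now gives $D\bar h(s+a)=a$, which is (9). ∎

*Proof of Theorem 4.1.* Let $h\in\mathcal H$ be a piecewise quadratic maximizer, normalized as in Lemma 4.3. Fix an admissible $I$. By Lemma 2.1, the convex set of pairs $(s,a)$ in (9) is covered by the flats $\{(s,a):DQ(s+a)=s\}$, where $Q$ ranges over the pieces of $h$. A convex set covered by finitely many flats lies in one of them. So some piece $Q_I$ satisfies (9) in place of $h$.

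We claim that these pieces are distinct. Suppose $Q_I=Q_{I'}$ with $I\ne I'$, and let $B$ be the Hessian of this piece. Write $J=\mathcal C\setminus I$ and $J'=\mathcal C\setminus I'$. Exchanging the two sets if necessary, choose $p\in I'\setminus I$, so that $p\in J$. Choose also $p'\in J'$. For each $i\in I$, property (9) for $I'$ and for $I$ gives

$$B\big[(s_p+a_{p'})-(s_i+a_p)\big]=s_p-s_i. \tag{11}$$

Suppose first that $J$ contains an index $j\ne p$. Then (9) gives $B(a_p-a_j)=0$. The range and kernel of a symmetric matrix are orthogonal, so (11) and (7) imply

$$0=(s_p-s_i)\cdot(a_p-a_j)=-\sigma_{pp}<0,$$

a contradiction.

Otherwise $J=\{p\}$. Then $I=\mathcal C\setminus\{p\}$ contains $p'$ and, since $k\ge2$, another index $i$. By (9), $s_{p'}-s_i$ lies in the kernel of $\mathrm{Id}-B$. By (11), $a_{p'}-a_p$ lies in its range. Therefore

$$0=(s_{p'}-s_i)\cdot(a_{p'}-a_p)=-\sigma_{p'p'}<0,$$

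again a contradiction. So there are at least as many pieces as admissible sets.

For the last statement, suppose that a sequence of configurations converges to ours and has worst functions $f_l$ with at most $m$ pieces. Normalize $f_l(0)=0$ and $Df_l(0)=0$, and list $m$ pieces for each $f_l$, with repetitions if needed. Along a subsequence, $f_l$ and $Df_l$ converge locally uniformly, and each of the $m$ sequences of pieces either converges or tends to infinity in coefficient norm. The Lagrange values depend continuously on the configuration, so the limit $f$ is a worst function of ours.

For each $u$, one of the $m$ sequences matches the value and gradient of $f_l$ at $u$ for infinitely many $l$. Its Hessians have norm at most one, so it is among the convergent sequences, and its limit equals $f$ at $u$. Hence $f$ has at most $m$ pieces, and $m$ obeys the same lower bound. ∎

**Remark 4.4.** The first part of the conjecture in [4, Section 8] would imply that a quadratic is a worst function whenever no three points of $\Theta$ form an obtuse angle. By Lemma 4.2, all such angles in our example are $\pi/3+O(1/n)$. That statement therefore fails for all large $n$, and its angle condition does not even reduce the worst-case number of pieces.

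## 5 The Error Achievable with Few Pieces

### 5.1 A Sample Set with Many Scales

The preceding argument needs exact equality in Jensen's inequality. It leaves open whether a function with few pieces could always come close to the sharp bound. To rule this out, we test each of $T=\lfloor n/2\rfloor$ coordinate directions at a different scale.

Let $n\ge2$, $0<\varepsilon\le1$ and $r=4n^2/\varepsilon$. Take

$$\Theta=\{0\}\cup\{e_{T+t}\pm r^te_t:\ 1\le t\le T\},\qquad x_0=2\sum_{t=1}^Tr^{-t}e_t, \tag{12}$$

and add $e_n$ to $\Theta$ if $n$ is odd. The nonzero points of $\Theta$ form a basis of $\mathbb R^n$, so $\Theta$ is affinely independent.

**Theorem 5.1.** *The configuration (12) has the following properties.*

1. *$|z(\Theta,x_0)-T|\le\varepsilon$.*
2. *If $f\in C^{1,1}_1(\mathbb R^n)$ is piecewise quadratic and its pieces have at most $m$ distinct Hessians, then $|\mathcal E(f)|\le2\lfloor\log_2m\rfloor+\varepsilon$.*
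3. *For each integer $0\le d\le T$, some $f\in C^{1,1}_1(\mathbb R^n)$ with $2^d$ pieces has $\mathcal E(f)\ge d-\varepsilon$.*

Part 3 shows that the logarithm in part 2 is the correct order for this configuration when $m\le2^T$.

**Corollary 5.2.** *The bounds (3) hold for all $n\ge1$ and $0<\theta\le1$.*

*Proof.* The upper bound follows from Theorem 3.3. The lower bound is trivial for $n=1$. For $n\ge2$, Theorem 5.1 gives $\theta(T-\varepsilon)\le2\log_2N_\theta(n)+\varepsilon$. Let $\varepsilon\to0$. ∎

The proof of Theorem 5.1 rests on the following result. It says that one can move from any point of a region to an entire flat in that region, giving up one dimension at a time and at most $\log_2m$ dimensions in all.

**Theorem 5.3.** *Let $f$ be piecewise quadratic on $\mathbb R^n$, and suppose its pieces have at most $m$ distinct Hessians. Let $Q$ be a piece and let $y_0\in R(Q)$. There are an integer $0\le d\le\log_2m$, flats*

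$$\mathbb R^n=\Pi_0\supset\Pi_1\supset\dots\supset\Pi_d,\qquad \dim\Pi_j=n-j,$$

*and points $y_j\in\Pi_j$ such that*

$$\{u\in\Pi_j:\|u-y_j\|\le\rho_j\}\subseteq R(Q)\qquad\text{for }j=0,\dots,d,$$

*where $\rho_j=\|y_{j+1}-y_j\|$ for $j<d$ and $\rho_d=\infty$. In particular, $\Pi_d\subseteq R(Q)$.*

The bound on $d$ is best possible. The function

$$f_d(u)=\tfrac12\sum_{t=1}^du_t|u_t|,\qquad u_t=u\cdot e_t, \tag{13}$$

has $2^d$ pieces, and none of its regions contains a flat of codimension less than $d$.

### 5.2 Technical Proofs

On $\mathbb R^n\times\mathbb R^n$, consider the nondegenerate form

$$\omega\big((v,g),(v',g')\big)=g\cdot v'-g'\cdot v.$$

A subspace is *isotropic* if $\omega$ vanishes on it. An isotropic subspace has dimension at most $n$, and the graph of a symmetric matrix is isotropic.

**Lemma 5.4.** *Let $\mathcal F$ be a finite nonempty family of chains $L_0\supset L_1\supset\dots\supset L_d$ of isotropic subspaces, with $\dim L_i=n-i$ and the same $L_d$ in every chain. Suppose that, for each chain and each $0\le i<d$, some chain of $\mathcal F$ differs from it exactly in position $i$. Then at least $2^d$ different subspaces occur as $L_0$.*

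*Proof.* We use induction on $d$, the case $d=0$ being trivial. Let $d\ge1$, and let $W$ be the sum of all subspaces occurring in position $d-1$.

If two chains differ exactly in a position $i\ge1$, then $L_{i-1}=L_i+L_i'$. Downward induction on $i$ therefore shows that every subspace of every chain lies in $W$. At least two different $n$-dimensional subspaces occur in position $0$, so $\dim W>n$ and $W$ is not isotropic. Hence two subspaces $L_{d-1}$ and $L_{d-1}'$ occurring in $\mathcal F$ are not $\omega$-orthogonal.

The chains through $L_{d-1}$, with $L_d$ deleted, satisfy the hypothesis for $d-1$. They supply at least $2^{d-1}$ subspaces $L_0$, and so do the chains through $L_{d-1}'$. No isotropic subspace contains both $L_{d-1}$ and $L'_{d-1}$, so the two collections are disjoint. ∎

*Proof of Theorem 5.3.* Take an arrangement as in Lemma 2.1. We first construct the flats and then bound their number.

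Let $Z_0$ be the set of closed chambers on which $f=Q$. Suppose we have a set $Z_j$ of $(n-j)$-dimensional cells in $\Pi_j$, whose union $R_j$ satisfies $y_j\in R_j\subseteq R(Q)$. If $R_j=\Pi_j$, stop and put $d=j$.

Otherwise, let $y_{j+1}$ be a point nearest to $y_j$ on the boundary of $R_j$ relative to $\Pi_j$. The closed ball in $\Pi_j$ with center $y_j$ and radius $\rho_j$ then lies in $R_j$. The point $y_{j+1}$ belongs to a cell of $Z_j$ and to an $(n-j)$-dimensional cell of $\Pi_j$ outside $Z_j$. Join these two cells by a generic segment close to $y_{j+1}$. The segment crosses an $(n-j-1)$-dimensional cell $c\ni y_{j+1}$ that lies in exactly one member of $Z_j$.

Put $\Pi_{j+1}=\operatorname{aff}c$. Let $Z_{j+1}$ consist of all $(n-j-1)$-dimensional cells in $\Pi_{j+1}$ that lie in exactly one member of $Z_j$. Then $y_{j+1}\in R_{j+1}\subseteq R_j$. The process stops by $j=n$, and it gives all the asserted inclusions.

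It remains to prove $2^d\le m$. By (C1) and induction on $j$, an $(n-j)$-dimensional cell $c\subseteq\Pi_j$ belongs to $Z_j$ if and only if there is an odd number of chains of cells

$$c_0\supset c_1\supset\dots\supset c_j=c\quad\text{with}\quad c_0\in Z_0\ \text{ and }\ \operatorname{aff}c_i=\Pi_i\text{ for all }i. \tag{14}$$

For a cell $c$, let

$$L(c)=\{(v,Hv):v\in\operatorname{dir}c\},$$

where $H$ is the Hessian of $f$ on a chamber containing $c$. Since $Df$ is continuous, the choice of chamber does not matter. The subspace $L(c)$ is isotropic and has dimension $\dim c$, and nested cells give nested subspaces.

Fix $c^*\in Z_d$. A *flag* is a chain of cells $c_0\supset\dots\supset c_d=c^*$ with $\dim c_i=n-i$. Its *label* is the chain $L(c_0)\supset\dots\supset L(c_d)$. Let $\mathcal F$ be the set of labels carried by an odd number of flags. We check the hypotheses of Lemma 5.4.

*The family $\mathcal F$ is nonempty.* All flags satisfying (14) carry the label whose $i$th member is the graph of $D^2Q$ over $\operatorname{dir}\Pi_i$. Conversely, suppose a flag carries this label. The flats $\operatorname{aff}c_i$ and $\Pi_i$ are parallel and both contain $c^*$, so they are equal. The piece on $c_0$ has the Hessian of $Q$, and it has the value and gradient of $Q$ on $c^*\subseteq R(Q)$. It is therefore $Q$, and the flag satisfies (14). Since $c^*\in Z_d$, the number of these flags is odd.

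*The exchange property holds.* Fix a label in $\mathcal F$ and a position $i<d$. Consider all flags whose labels agree with it outside position $i$. In any flag, $c_i$ can be replaced by exactly one other cell. This follows from (C1) for $i=0$ and from (C2) for $i>0$. The replacement pairs off the flags under consideration, so their number is even. An odd number of them carry the fixed label. Hence some other label among them is also carried by an odd number of flags.

Lemma 5.4 now gives $2^d$ different subspaces $L(c_0)$. These are the graphs of $2^d$ different Hessians. ∎

*Proof of Theorem 5.1.* Write $x_t^\pm=e_{T+t}\pm r^te_t$. Since $x_0=\sum_tr^{-2t}(x_t^+-x_t^-)$, we have

$$\mathcal E(f)=f(0)-f(x_0)+\sum_{t=1}^Tr^{-2t}\big[f(x_t^+)-f(x_t^-)\big].$$

Let $f\in C_1^{1,1}(\mathbb R^n)$, normalized so that $f(0)=0$ and $Df(0)=0$. Put

$$\Delta_t=r^{-2t}\big[f(r^te_t)-f(-r^te_t)\big].$$

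By (1) and (4),

$$|\Delta_t|\le1,\qquad |f(x_0)|\le2\sum_tr^{-2t},\qquad |f(x_t^\pm)-f(\pm r^te_t)|\le r^t+\tfrac12.$$

Consequently,

$$\Big|\mathcal E(f)-\sum_{t=1}^T\Delta_t\Big|\le\sum_{t=1}^T\big(2r^{-t}+3r^{-2t}\big)\le\frac{10}r\le\varepsilon. \tag{15}$$

This gives $z(\Theta,x_0)\le T+\varepsilon$. The function $f_d$ of (13) lies in $C_1^{1,1}(\mathbb R^n)$ and has $\sum_t\Delta_t=d$. Parts 1 and 3 follow.

For part 2, choose a piece $Q$ with $0\in R(Q)$. Then $Q(u)=\frac12u\cdot Hu$ with $\|H\|\le1$. Apply Theorem 5.3 with $y_0=0$. Let $P$ be the orthogonal projection onto $(\operatorname{dir}\Pi_d)^\perp$. It has rank $d\le\lfloor\log_2m\rfloor$.

Call $t$ *exceptional* if one of $\rho_0,\dots,\rho_{d-1}$ lies in $[r^{t-1},r^t)$. At most $d$ indices are exceptional, and for them we use $|\Delta_t|\le1$.

Let $t$ be any other index, and let $j$ be the least index with $\rho_j\ge r^t$. Then $\rho_i<r^{t-1}$ for all $i<j$, so $y:=y_j$ satisfies $\|y\|\le nr^{t-1}$. Decompose

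$$r^te_t=v+w,\qquad w=r^tPe_t.$$

We have $v\in\operatorname{dir}\Pi_d\subseteq\operatorname{dir}\Pi_j$ and $\|v\|\le\rho_j$. Both points $y\pm v$ therefore lie in $R(Q)$, where $f$ and $Q$ have the same value and gradient. Expanding both functions at $y\pm v$ gives

$$f(\pm r^te_t)=Q(r^te_t)-Q(\pm w-y)+\delta_\pm,\qquad |\delta_\pm|\le\tfrac12\|{\pm w}-y\|^2.$$

Subtracting the two identities, we obtain

$$|f(r^te_t)-f(-r^te_t)|=|2w\cdot Hy+\delta_+-\delta_-|\le(\|w\|+\|y\|)^2.$$

Since $n/r\le1$, it follows that

$$|\Delta_t|\le\big(\|Pe_t\|+n/r\big)^2\le\|Pe_t\|^2+3n/r.$$

Finally, $\sum_t\|Pe_t\|^2\le\operatorname{tr}P=d$. Summing over $t$ and using (15) gives

$$|\mathcal E(f)|\le d+d+\frac{3nT+10}{r}\le2d+\frac{4n^2}r\le2\lfloor\log_2m\rfloor+\varepsilon.\qquad ∎$$

## 6 Application in Piecewise Quadratic Interpolation

The interpolants of [10, 5] can have a number of pieces exponential in the dimension. No other piecewise quadratic construction avoids this. The obstruction is present with only $n+2$ prescribed values, even if the Lipschitz constant may grow by any fixed factor.

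**Corollary 6.1.** *Let $n\ge2$ and $K\ge1$. There are $n+2$ points in $\mathbb R^n$ and a function $f\in C^{1,1}_1(\mathbb R^n)$ such that every piecewise quadratic $g\in C^{1,1}_K(\mathbb R^n)$ agreeing with $f$ at these points has at least $2^{\lfloor n/2\rfloor/(2K)}$ pieces.*

*Proof.* Choose $\varepsilon$ so small that no integer lies in $[T/(2K)-\varepsilon,\,T/(2K))$. Take the points of the configuration (12) and $f=f_T$. If $g$ has $m$ pieces, then Theorem 5.1 applied to $g/K$ gives

$$T-\varepsilon\le\mathcal E(f)=\mathcal E(g)\le K\big(2\lfloor\log_2m\rfloor+\varepsilon\big).$$

So $\lfloor\log_2m\rfloor\ge T/(2K)-\varepsilon$, and the choice of $\varepsilon$ completes the proof. ∎

Building the interpolant from local bumps meets the same obstacle.

**Corollary 6.2.** *A nonzero, continuously differentiable, piecewise quadratic function on $\mathbb R^n$ with compact support has at least $2^n$ distinct Hessians.*

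*Proof.* The region of a nonzero piece lies in the support and is bounded. For this piece, the flat $\Pi_d$ of Theorem 5.3 must be a point, so $d=n$. ∎

## 7 Discussion

The one-piece and two-piece worst functions of [4] are the first two cases of the count (2). Piecewise quadratic functions attain the sharp bound in every dimension, but the required number of pieces essentially doubles with every two dimensions. By (3), no family with subexponentially many pieces per function can approximate the bound within a constant factor on all configurations. These statements concern the structure of worst functions and do not imply computational hardness. The value $z(\Theta,x_0)$ is still given by the convex program of [4].

Two questions remain open. For fixed $\theta<1$, our bounds place $\log_2N_\theta(n)$ between roughly $\theta n/4$ and $n/2$, and we have not determined the correct coefficient. Also, while the exact lower bound holds for nearly regular simplices, the sample sets in Theorem 5.1 have edge lengths whose ratios grow at least exponentially with $n$. We do not know whether its logarithmic bound can hold on sample sets whose condition number is polynomial in $n$.
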